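\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\rand}[1]{\mathbf{#1}}
\newcommand{\Char}[1]{\mathbb{I}\left(#1\right)}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rum}{\mathrm{RUM}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}

\title{Identification of Discrete Choice Models with Unobserved
Choice Sets from Two Linear Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent I give a short proof of the theorem of Aguiar and Kashaev that
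repeated choices identify the joint distribution of latent choice sets and
choices. For each set $S$ of alternatives, two linear moment conditions define
a statistic whose mean, given the latent choice set, is one if that set lies
in $S$ and zero otherwise. Weighting the data by this statistic isolates the
decision makers whose choice sets lie in $S$, and subtraction finishes the
proof. The assumptions are those of the original theorem. The argument uses no
eigendecomposition and no uniqueness theorem for tensors or mixtures, and it
does not count or label the latent types.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper revisits the identification of discrete choice models in which the
analyst sees what each decision maker (DM) chooses, but not what she chooses
from. \citet[Theorem~1]{AK} show that a panel of three or more choices
determines both the distribution of choice sets and the distribution of
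choices from each set, provided that a linear independence condition holds.
Their result is nonparametric, lets preferences depend on time and on the
choice set, and treats the number of choice sets as unknown. I prove it in the
same generality by a more elementary argument.

The idea is to ask one question at a time. Fix a set $S$ of alternatives and
ask whether a DM's choice set lies in $S$. If she is seen choosing outside $S$
in some period, the answer is no. Moreover, every choice set that does not lie
in $S$ produces such choices with positive probability, and the DMs who make
them behave in other periods like everyone else with the same choice set. The
data thus contain a representative sample of each group that has to be
removed.

Formally, I use two further blocks of periods. A weight is attached to each
outcome of the first block, and the second block serves as an instrument. Two
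moment conditions, both linear in the unknowns, force the weight to have mean
one for every choice set inside $S$ and mean zero for every other choice set.
Linear independence for the first block shows that the conditions can be
solved. Linear independence for the second shows that every solution works.
Beyond the definition of linear independence, the only linear algebra needed
is that a matrix with independent rows is onto.

The nearest earlier argument is that of \citet{AK}, which builds on
\citet{Hu} and \citet{HMS}. It finds the number of choice sets as a rank,
selects a nonsingular submatrix, diagonalizes a family of matrices in a common
basis, reads the choice sets from the eigenvalues, and then solves for the
mixing weights. One can instead cite Jennrich's uniqueness theorem for
three-way arrays \citep{Harshman,LRA}, or that of \citet{Kruskal} in the
manner of \citet{AMR}, and label each component by its support. This moves the
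work into the cited theorem. The usual proof of Jennrich's theorem is again a
diagonalization, with a generic combination of slices to separate the
eigenvalues.\footnote{\citet[Appendix~B]{KO} prove Jennrich's theorem by rank
arguments. See \citet{Rhodes} for a concise proof of Kruskal's theorem and
\citet{LP} for a generalization.} Zero probabilities also play a role in two
recent papers. \citet{KMMP} take the pattern of zeros as known, and rely on
tensor uniqueness when choices are repeated. \citet{WY} use supports to
strengthen the criterion of \citet{LP}, whose splitting theorem is an input to
their proof. In the present paper the pattern of zeros is unknown, and the
zeros take the place of the uniqueness theorem.

Two ingredients are borrowed. Solving a linear equation for a function of one
proxy, with a second proxy as the instrument, is the ``bridge function''
device of \citet{MGT}; \citet{Deaner} takes the proxies from different periods
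of a panel.\footnote{The functional differencing of \citet{Bonhomme} is a
related use of statistics with a prescribed mean given a latent variable.}
Recovering the law of a finite random set from its containment probabilities
is classical M\"obius inversion \citep[see][]{Molchanov}. My contribution is
the pair of conditions \eqref{eq:system}, which makes the first ingredient
deliver the input of the second. I am not aware of an earlier proof along
these lines.

Section~\ref{sec:model} recalls the assumptions. Section~\ref{sec:id} states
the theorem with the new construction and discusses it, and
Section~\ref{sec:conclusion} closes the paper. The proofs, which rely on no
cited result, are collected in Appendix~\ref{app:proofs}. The whole proof of
the theorem is Appendix~\ref{app:main}.

\section{Model}\label{sec:model}

The model and the numbering of the assumptions are those of \citet{AK}. The
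alternatives are $\cY=\{1,\dots,Y\}$ and the periods are $\cT=\{1,\dots,T\}$,
with $T\geq3$. A DM has covariates $\rand{x}\in X$ and a nonempty latent
choice set $\rand{D}\subseteq\cY$, which is the same in all
periods.\footnote{Random objects are in bold, and $\Char{\cdot}$ is the
indicator function.} In period $t$ she has a random utility function
$\rand{u}_t$ without ties and chooses its maximizer over $\rand{D}$, denoted
$\rand{y}_t$. The objects to be recovered are
\begin{align*}
m(D\mid x)&=\Prob{\rand{D}=D\mid\rand{x}=x},\\
F_t^{\rum}(y\mid D,x)&=\Prob{\rand{y}_t=y\mid\rand{D}=D,\rand{x}=x},
\qquad D\in\cD_x,
\end{align*}
where the support $\cD_x=\{D:m(D\mid x)>0\}$ is itself unknown.

\begin{assumption}[Observables]\label{ass:obs}
The law of $(\rand{y}_1,\dots,\rand{y}_T,\rand{x})$ is known.
\end{assumption}

\begin{assumption}[Conditionally Independent Preferences]\label{ass:ci}
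For all $x\in X$ and $D\in\cD_x$, the utilities $\rand{u}_1,\dots,\rand{u}_T$
are independent given $\rand{x}=x$ and $\rand{D}=D$.
\end{assumption}

Since $\rand{y}_t$ is a function of $\rand{u}_t$ and $\rand{D}$, the choices
inherit this conditional independence. Independence means mutual independence,
as it does in the original proof (see Section~\ref{sec:pairwise}).

\begin{assumption}[Full Support]\label{ass:support}
$F_t^{\rum}(y\mid D,x)>0$ whenever $x\in X$, $t\in\cT$, and $y\in D\in\cD_x$.
\end{assumption}

\begin{example}\label{ex:main}
Let $Y=2$ and $T=3$, with no covariates. A quarter of the DMs face $\{1\}$.
The others face $\{1,2\}$ and choose $2$ with probability $2/3$ in each
period. A sequence of choices in which $2$ occurs zero, one, two, or three
times then has probability $10/36$, $2/36$, $4/36$, or $8/36$, respectively.
\end{example}

\section{Identification}\label{sec:id}

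This section gives the construction, and then comments on its cost and on the
meaning of Assumption~\ref{ass:ci}.

\subsection{Recovering $m$ and $F^{\rum}$}\label{sec:main}

Let $K=\lfloor(T-1)/2\rfloor$. For a block $\cT^*\subseteq\cT$ of $K$ periods,
write $\rand{y}(\cT^*)=(\rand{y}_s)_{s\in\cT^*}$ and
\[
G(z\mid D,x,\cT^*)=\Prob{\rand{y}(\cT^*)=z\mid\rand{D}=D,\rand{x}=x},
\qquad z\in\cY^K.
\]

\begin{assumption}[Linear Independence]\label{ass:li}
For each $x\in X$ and each block $\cT^*$ of $K$ periods, the functions
$G(\cdot\mid D,x,\cT^*)$, $D\in\cD_x$, are linearly independent.
\end{assumption}

From now on, all probabilities and expectations are conditional on
$\rand{x}=x$ for an arbitrary fixed $x$. Fix a period $t$. Because
$2K+1\leq T$, there are disjoint blocks $\cT_1$ and $\cT_2$ of $K$ periods
that avoid $t$. Put $\rand{z}_i=\rand{y}(\cT_i)$. For $S\subseteq\cY$, let
$\rand{w}=\Char{\rand{y}_t\notin S}$ record a choice outside $S$, and consider
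the following conditions on two unknown functions $h,g:\cY^K\to\mathbb{R}$:
\begin{equation}\label{eq:system}
\Exp{h(\rand{z}_1)\rand{w}\mid\rand{z}_2}=0,
\qquad
\Exp{h(\rand{z}_1)+g(\rand{z}_1)\rand{w}\mid\rand{z}_2}=1.
\end{equation}
This is a finite system of linear equations in the values of $h$ and $g$, and
its coefficients are observed probabilities.

The first sentence of the next statement is Theorem~1 of \citet{AK}. The
second is the construction through which I prove it.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:obs}--\ref{ass:li}, the distributions
$m(\cdot\mid x)$ and $F_t^{\rum}(\cdot\mid D,x)$ are constructively identified
for every $x\in X$, $t\in\cT$, and $D\in\cD_x$. Specifically, for every
$S\subseteq\cY$ the system \eqref{eq:system} has a solution, and every
solution satisfies
\begin{equation}\label{eq:formula}
\Prob{\rand{y}_t=y,\ \rand{D}\subseteq S}
=\Exp{h(\rand{z}_1)\Char{\rand{y}_t=y}}\qquad\text{for all }y\in\cY.
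\end{equation}
\end{thm}

To see why, suppose that the conditioning variable in \eqref{eq:system} were
$\rand{D}$. DMs whose choice set is not inside $S$ sometimes have
$\rand{w}=1$, so the first condition gives them mean weight zero. The term
$g(\rand{z}_1)\rand{w}$ is a slack that lets them satisfy the second condition
anyway. DMs whose choice set is inside $S$ always have $\rand{w}=0$. They have
no slack, so the second condition gives them mean weight one. By
Assumption~\ref{ass:li}, conditioning on $\rand{z}_2$ imposes the same
restrictions as conditioning on $\rand{D}$.

\begin{examplecont}
Take $t=3$, $\rand{z}_1=\rand{y}_1$, $\rand{z}_2=\rand{y}_2$, and $S=\{1\}$.
With $c=g(1)+2g(2)$, the system \eqref{eq:system} reduces to
\[
h(1)+2h(2)=0,\qquad 6h(1)+3h(2)+c=9,\qquad 3h(1)+6h(2)+2c=9.
\]
Hence $h(1)=1$ and $h(2)=-1/2$. Each alternative has observed share $1/2$, so
summing \eqref{eq:formula} over $y$ gives $m(\{1\})=1/2-1/4=1/4$.
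\end{examplecont}

In spectral terms, the eigenvalues in the original proof are choice
probabilities, and they have to be found and matched across alternatives. The
choice sets inside $S$, however, are exactly those for which the probability
of choosing outside $S$ is zero. This value is known in advance, so isolating
these sets is a linear problem, and it does not matter how many of them there
are.\footnote{Ties do matter in a diagonalization. Step~4 of the original
proof works in an eigenbasis of a matrix with eigenvalues
$F_t^{\rum}(1\mid D,x)$, $D\in\cD_x$. When two of these coincide, as happens
if two choice sets omit alternative $1$, the basis must be chosen so that it
also diagonalizes the matrices of the other alternatives.} There is no
labeling step either, since $S$ is named before the equations are solved. The
saving comes from the fact that distinct types have distinct supports. I make
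no claim to a new proof of Jennrich's theorem for general mixtures.

\subsection{Sparse Supports}\label{sec:sparse}

The proof of Theorem~\ref{thm:main} visits every subset of $\cY$. This is
immaterial for identification, and it can be avoided in computation, because
equations of the same kind reveal the support one alternative at a time.

\begin{prop}\label{prop:search}
Let Assumptions~\ref{ass:obs}--\ref{ass:li} hold, and let
$S\subseteq\{1,\dots,k\}$ with $1\le k\leq Y$. Some $D\in\cD_x$ satisfies
$D\cap\{1,\dots,k\}=S$ if and only if the following linear system in $h$ and
$(g_y)_{y\in S}$ has a solution:
\begin{align*}
\Exp{h(\rand{z}_1)\Char{\rand{y}_t=y}\mid\rand{z}_2}&=0,
&&y\in\{1,\dots,k\}\setminus S,\\
\Exp{h(\rand{z}_1)-g_y(\rand{z}_1)\Char{\rand{y}_t=y}\mid\rand{z}_2}&=0,
&&y\in S,\\
\Exp{h(\rand{z}_1)}&=1.
\end{align*}
\end{prop}

At most $|\cD_x|$ sets pass this test at stage $k$, and each has two
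extensions to stage $k+1$. Starting from the empty set, one therefore finds
$\cD_x$ after at most $2Y|\cD_x|$ tests. It then suffices to solve
\eqref{eq:system} for $S\in\cD_x$.

\subsection{Mutual and Pairwise Independence}\label{sec:pairwise}

\citet{AK} state Assumption~\ref{ass:ci} in words as independence across time,
but their displayed formula involves only pairs of periods. Their product
formula for $G$ and Step~3 of their proof use joint independence, which is the
reading I have adopted. This does not weaken the theorem, because the pairwise
reading would make it false.

\begin{prop}\label{prop:pairwise}
If Assumption~\ref{ass:ci} is replaced by pairwise conditional independence,
then $m$ need not be identified, even when $Y=2$ and $T=3$.
\end{prop}

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of Aguiar and Kashaev, the indicator that a DM's choice
set lies in a given set has a conditionally unbiased estimate based on her own
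choices. Two linear moment conditions produce this estimate, and their
identification theorem follows by averaging and subtracting.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $x$, $t$, and $S$ as in Section~\ref{sec:main}, and suppress $x$. For
$D\in\cD$ and any $f:\cY^K\to\mathbb{R}$, write
\[
\bar f(D)=\Exp{f(\rand{z}_1)\mid\rand{D}=D},
\qquad
q(D)=\Exp{\rand{w}\mid\rand{D}=D}.
\]
By Assumption~\ref{ass:support}, $q(D)=0$ if and only if $D\subseteq S$.

\medskip\noindent\emph{Step 1.} By Assumption~\ref{ass:ci}, $\rand{z}_1$,
$\rand{y}_t$, and $\rand{z}_2$ are independent given $\rand{D}$. So
\eqref{eq:system} says that, for all $z\in\cY^K$,
\begin{align*}
\sum_{D\in\cD}m(D)\,\bar h(D)q(D)\,G(z\mid D,\cT_2)&=0,\\
\sum_{D\in\cD}m(D)\left[\bar h(D)+\bar g(D)q(D)-1\right]G(z\mid D,\cT_2)&=0.
\end{align*}
Since $m(D)>0$, Assumption~\ref{ass:li} for $\cT_2$ makes this equivalent to
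\begin{equation}\label{eq:scalar}
\bar h(D)q(D)=0\quad\text{and}\quad\bar h(D)+\bar g(D)q(D)=1
\qquad\text{for all }D\in\cD.
\end{equation}
These equations hold exactly when $\bar h(D)=1$ for $D\subseteq S$, while
$\bar h(D)=0$ and $\bar g(D)=1/q(D)$ for $D\not\subseteq S$. Such $h$ and $g$
exist: the linear map $f\mapsto\bar f$ is onto $\mathbb{R}^{\cD}$, because the
rows $G(\cdot\mid D,\cT_1)$ of its matrix are independent by
Assumption~\ref{ass:li}.

\medskip\noindent\emph{Step 2.} Every solution thus has
$\bar h(D)=\Char{D\subseteq S}$, and conditional independence gives
\[
\Exp{h(\rand{z}_1)\Char{\rand{y}_t=y}}
=\sum_{D\in\cD}m(D)\,\bar h(D)\,F_t^{\rum}(y\mid D)
=\Prob{\rand{y}_t=y,\ \rand{D}\subseteq S}.
\]
This is \eqref{eq:formula}. By Assumption~\ref{ass:obs}, a solution $h$ and
the left-hand side can be computed from the data. The probabilities
$p_t(y,S)=\Prob{\rand{y}_t=y,\ \rand{D}=S}$ now follow, in order of increasing
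$|S|$, from
\[
p_t(y,S)=\Prob{\rand{y}_t=y,\ \rand{D}\subseteq S}
-\sum_{S'\subsetneq S}p_t(y,S').
\]
Finally, $m(D)=\sum_y p_t(y,D)$, and $F_t^{\rum}(y\mid D)=p_t(y,D)/m(D)$
whenever $m(D)>0$. This holds for every $x$ and $t$.\qed

\subsection{Proof of Proposition~\ref{prop:search}}

As in Step~1 above, the system is equivalent to
$\sum_{D\in\cD}m(D)\bar h(D)=1$ together with, for all $D\in\cD$,
\begin{align*}
\bar h(D)F_t^{\rum}(y\mid D)&=0,&&y\in\{1,\dots,k\}\setminus S,\\
\bar g_y(D)F_t^{\rum}(y\mid D)&=\bar h(D),&&y\in S.
\end{align*}
Any solution has $\bar h(D)\neq0$ for some $D$. By
Assumption~\ref{ass:support}, that $D$ omits every $y$ in the first line and
contains every $y$ in the second. Conversely, suppose that $D_0\in\cD$ and
$D_0\cap\{1,\dots,k\}=S$. Since $f\mapsto\bar f$ is onto, there are functions
$h$ and $g_y$ with $\bar h(D)=\Char{D=D_0}/m(D_0)$ and
$\bar g_y(D)=\bar h(D)/F_t^{\rum}(y\mid D_0)$ for $y\in S$. They solve the
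system.\qed

\subsection{Proof of Proposition~\ref{prop:pairwise}}

Take no covariates, $m(\{1\})=1/4$, and $m(\{1,2\})=3/4$. Given
$\rand{D}=\{1,2\}$, let $(\rand{y}_1,\rand{y}_2,\rand{y}_3)$ equal $(2,2,2)$
with probability $1/3$ and each of the six nonconstant sequences with
probability $1/9$. The utilities $\rand{u}_t(y)=\Char{y=\rand{y}_t}$ generate
the choices from both sets.

Given $\rand{D}=\{1\}$, the utilities are nonrandom. Given
$\rand{D}=\{1,2\}$, any two choices take the values $(1,1)$, $(1,2)$, $(2,1)$,
$(2,2)$ with probabilities $1/9$, $2/9$, $2/9$, $4/9$. They are therefore
independent with marginals $(1/3,2/3)$, and the corresponding utilities are
independent too. Assumption~\ref{ass:support} holds, and so does
Assumption~\ref{ass:li}, because $K=1$ and the vectors $(1,0)$ and $(1/3,2/3)$
are linearly independent.

The observed law gives probability $1/4$ to each constant sequence and $1/12$
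to each nonconstant one. It is unchanged when the two alternatives are
interchanged. The interchanged model thus satisfies the same assumptions and
generates the same data, but it has $m(\{1\})=0$.\qed

\end{document}
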